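\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Ln}[1]{\|#1\|_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Few-Shot Representation Learning via Counting Monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
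\maketitle

\begin{abstract}
Du, Hu, Kakade, Lee and Lei proved that a $k$-dimensional linear representation
of $\R^d$, fitted by least squares on $T$ source tasks with $n_1$ samples each,
gives excess risk $O\big(\frac{kd\log(\kappa n_1)}{n_1T}+\frac{k}{n_2}\big)$ on a
target task with $n_2$ samples, where $\kappa$ is a condition number of the source
covariances. We give a short, self-contained proof of this theorem. A count of
monomials replaces the covering of the representation class, and one linear
identity carries the source guarantee over to the target. Under the same
assumptions, the proof removes the factor $\log(\kappa n_1)$. The transfer step
also gives a short proof of their theorem for general low-dimensional
representations.
\end{abstract}

\section{Introduction}

When a prediction task comes with very few samples, one can borrow features from
related tasks that have many. The simplest way is to fit a shared representation
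on these source tasks, freeze it, and fit only a linear head on the target task.
\citet{du} showed that this procedure uses every source sample. Their main
theorem (Theorem~4.1 there) concerns $k$-dimensional linear representations of
$\R^d$. With $T$ diverse source tasks of $n_1$ samples each and $n_2$ target
samples, it bounds the target excess risk by
$\tilde O(\frac{kd}{n_1T}+\frac{k}{n_2})$, where regression from scratch would
give $\frac{d}{n_2}$.

The theorem lets every task have its own input covariance, and this is its main
difficulty. No single change of coordinates makes all tasks isotropic, so
prediction error and parameter error can be very different. The original proof
moves between the two. It covers the orthonormal $d\times 2k$ matrices by a net,
proves preliminary bounds on the noise and on the parameter error, uses them to
control the discretization error, and tunes the mesh to a condition number
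$\kappa$. It then reaches the target task through three applications of a
monotonicity lemma for projection residuals. Yet the problem has only $k(d+T)$
parameters, whatever the covariances are. This suggests a question:
\begin{center}
\emph{Can the risk bound be read directly from the number of parameters?}
\end{center}

We show that it can, in two steps.

First, the matrix of errors on the source samples is a quadratic function of
$D=2k(d+T)$ variables. We prove that the largest correlation $S$ of a standard
Gaussian vector with a direction in the range of any such function satisfies
$\E e^{S^2/8}\le 2^D$. Indeed, by Cauchy--Schwarz the $2m$-th moment of $S$ is
controlled by the number of monomials of degree $2m$ in $D$ variables, and summing
over $m$ gives a binomial series. The inputs affect only the coefficients of
these monomials. So there is no discretization error to control, and parameter
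error never appears.

Second, the target head is a linear combination of the source heads. The same
combination of the fitted source predictors lies in the span of the learned
features, and its error is that combination of the source errors. This
observation replaces the comparison of projection residuals.

Apart from these steps we need only a $\chi^2$ tail bound and the textbook
concentration of a sample covariance, whose proof we include. The resulting
bound is stronger than the original: it has no factor $\log(\kappa n_1)$, and so
it also applies to singular covariances.

\paragraph{Organization.}
Section~\ref{sec:rel} discusses earlier proofs and the origin of our tools, and
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:linear} states the
theorem for linear representations and proves the moment bound.
Section~\ref{sec:general} treats general representations, and
Section~\ref{sec:conc} concludes. The two appendices complete the proofs.

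\section{Related Work}
\label{sec:rel}

The statistical theory of shared representations goes back to \citet{baxter} and
was developed by \citet{maurer}. The model, assumptions and theorems considered
here are due to \citet{du}, as is the plan of bounding the in-sample source error
and then transferring it. \citet{tjj21} treated isotropic inputs concurrently,
and \citet{tjj20} treated nonlinear heads under a common input distribution.
\citet{zhang23} extend the analysis of Du et al.\ to linear dynamical systems.
\citet{zhang24} allow nonlinear representations, unequal input distributions,
dependent data and fewer samples per task; their argument goes through Schur
complements and a separate analysis of misspecified regression. \citet{cck}
obtain sharp subspace estimation rates for a spectral estimator under
well-conditioned designs.

The source problem is an instance of rank-constrained least squares. The familiar
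short argument for such problems uses the duality of the operator and nuclear
norms \citep[see, e.g.,][]{nw}. It suffices when the covariances are equal, but
applied directly to unequal ones it costs a factor $\kappa$, so it does not give
the theorem. \citet{law} handle arbitrary designs, up to a logarithmic factor, by
covering a family of projection matrices. \citet{zk23} bound covering numbers of
polynomial images using real algebraic geometry, and \citet{zk25} study these
images through norming sets. Such covering bounds, combined with chaining, offer
a longer route to estimates of the same order as our Lemma~\ref{lem:moment}. We
do not claim that order as new.

Both of our tools have precedents. Bounding a maximum through a high moment and
the dimension of a span of tensor powers is an idea of \citet{barvinok}.
\citet[Section~3]{harrow} uses moments of complex random vectors in place of nets
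in quantum information, and \citet{dm} use a moment method for injective norms of
random tensors. Lemma~\ref{lem:moment} adapts this method, and the identity
\eqref{eq:wick} in its proof is the classical complex Wick formula. Writing the
target head as a minimum-norm combination of source heads is central to the
active learning method of \citet{chen22}; \citet{chen24} also combine source
errors in this way. Our contribution is to use these ideas to prove the full
theorem of Du et al., with a bound free of conditioning.

\section{Notation and Setup}
\label{sec:setup}

\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$. The norm $\norm{\cdot}$ is Euclidean for vectors and
tensors and spectral for matrices, $\norm{\cdot}_F$ is the Frobenius norm, and
$\ip{\cdot}{\cdot}$ is the entrywise inner product, extended bilinearly to complex
arguments. A matrix $M$ has pseudo-inverse $M^\dagger$ and $k$-th largest singular
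value $\sigma_k(M)$. For a function $f$ on $\R^d$ and $X\in\R^{n\times d}$, we
obtain $f(X)$ by applying $f$ to each row. The symbol $\lesssim$ hides a universal
constant, and $a\gg b$ means $a\ge Cb$ for a large enough universal $C$.

\medskip\noindent\textbf{Data assumption.}
Let $\Phi$ be a class of maps $\R^d\to\R^k$ and let $\phi^*\in\Phi$. Tasks
$1,\dots,T$ are the sources and task $T+1$ is the target. The data of task $t$ are
\[
X_t\quad\text{and}\quad y_t=\phi^*(X_t)w_t^*+\sigma z_t ,
\]
where the rows of $X_t$ are i.i.d.\ from a distribution $p_t$ and
$z_t\sim\cN(0,I)$. There are $n_1$ rows for each source and $n_2$ for the target.
The source heads $W^*=[w_1^*,\dots,w_T^*]\in\R^{k\times T}$ are fixed, and
$w_{T+1}^*$ is drawn from a distribution $\nu$. All the $X_t$, all the $z_t$ and
$w^*_{T+1}$ are independent.

\medskip\noindent\textbf{Problem Setup.}
The learner solves two least-squares problems, the first using source data only:
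\begin{align}
(\hat\phi,\hat w_1,\dots,\hat w_T)&\in
\operatorname*{arg\,min}_{\phi\in\Phi,\ w_1,\dots,w_T\in\R^k}\
\sum_{t=1}^T\norm{y_t-\phi(X_t)w_t}^2, \label{eq:source}\\
\hat w_{T+1}&\in\operatorname*{arg\,min}_{w\in\R^k}\
\norm{y_{T+1}-\hat\phi(X_{T+1})w}^2. \label{eq:target}
\end{align}
Put $\hat W=[\hat w_1,\dots,\hat w_T]$. The error function of task $t\in[T+1]$ is
\[
f_t(x)=\ip{\hat w_t}{\hat\phi(x)}-\ip{w_t^*}{\phi^*(x)} .
\]
Let $\cH(\phi,\phi')$ be the linear span of the $2k$ coordinate functions of $\phi$
and $\phi'$, so that $f_t\in\cH(\hat\phi,\phi^*)$. We write
$\Ln{f}^2=\E_{x\sim p_{T+1}}f(x)^2$, which is assumed finite on these spans. The
excess risk on the target is $\ER=\frac12\Ln{f_{T+1}}^2$. As in \citet{du},
$\E_\nu$ averages over $w^*_{T+1}$ with the inputs and noise held fixed, and
probability statements refer to the inputs and noise.

\section{Low-Dimensional Linear Representations}
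\label{sec:linear}

Take $\Phi=\{x\mapsto B^\top x: B\in\R^{d\times k}\}$, and let $\hat B$ and $B^*$ be
the matrices of $\hat\phi$ and $\phi^*$. We use the four assumptions of
\citet{du}.

\begin{assumption}[subgaussian input]\label{as:subg}
For each $t\in[T+1]$, a sample from $p_t$ has the form $\Sigma_t^{1/2}\bar x$, where
$\E\bar x=0$, $\E\bar x\bar x^\top=I$, and
$\E e^{\ip{v}{\bar x}}\le e^{\rho^2\norm{v}^2/2}$ for all $v\in\R^d$.
\end{assumption}

\begin{assumption}[covariance dominance]\label{as:dom}
For some $c>0$, every source covariance satisfies $\Sigma_t\succeq c\,\Sigma_{T+1}$.
\end{assumption}

\begin{assumption}[diverse source tasks]\label{as:div}
$\sigma_k^2(W^*)\gtrsim T/k$.
\end{assumption}

\begin{assumption}[distribution of target task]\label{as:nu}
$\norm{\E_{w\sim\nu}ww^\top}\lesssim 1/k$.
\end{assumption}

The first assumption forces $\rho\ge1$. From the last two we use only that $W^*$
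has rank $k$ and that
\begin{equation}\label{eq:gamma}
\gamma:=\frac{\norm{\E_{w\sim\nu}ww^\top}}{\sigma_k^2(W^*)}\lesssim\frac1T .
\end{equation}

\begin{theorem}[linear representations]\label{thm:linear}
Let Assumptions~\ref{as:subg}--\ref{as:nu} hold and let $\delta\in(0,1)$. If
$n_1\gg\rho^4(d+\log\frac T\delta)$, $n_2\gg\rho^4(k+\log\frac1\delta)$ and
$cn_1\ge n_2$, then with probability at least $1-\delta$,
\[
\E_\nu[\ER]\lesssim
\sigma^2\left(\frac{kd}{cn_1T}+\frac{k+\log\frac1\delta}{n_2}\right).
\]
\end{theorem}

In Theorem~4.1 of \citet{du} the first term is multiplied by $\log(\kappa n_1)$,
where $\kappa=\max_{t\in[T]}\lambda_{\max}(\Sigma_t)/\min_{t\in[T]}\lambda_{\min}(\Sigma_t)$.
That factor is at least $1$, so Theorem~\ref{thm:linear} implies their result.
Their further conditions $2k\le\min\{d,T\}$ and $\norm{w_t^*}=\Theta(1)$ are not
needed.

We prove the theorem in Appendix~\ref{app:linear}. Its main ingredient is the
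following lemma.

\begin{lemma}[noise along the range of a quadratic map]\label{lem:moment}
Let $Q:\R^D\to\R^N$ be a map whose coordinates are quadratic forms, and let
$K=\{Q(u)/\norm{Q(u)}:Q(u)\ne0\}$. For $z\sim\cN(0,I_N)$ put
$S=\sup_{v\in K}|\ip{z}{v}|$, with $S=0$ if $K$ is empty. Then
\[
\E e^{S^2/8}\le 2^D .
\]
\end{lemma}

\begin{proof}
Fix $m\ge1$ and let $V_m$ be the real span of $\{v^{\otimes m}:v\in K\}$. The tensor
$Q(u)^{\otimes m}$ is a homogeneous polynomial of degree $2m$ in $u$, so it lies in
the span of its coefficients. There is one coefficient for each monomial, whence
$\dim V_m\le\binom{D+2m-1}{2m}$.

Let $g=(z+iz')/\sqrt2$, where $z'$ is an independent copy of $z$. For real unit
vectors $v,v'$,
\begin{equation}\label{eq:wick}
\E\Big[\ip{g}{v'}^m\,\overline{\ip{g}{v}^m}\Big]=m!\,\ip{v}{v'}^m .
\end{equation}
To see this, write $\ip{g}{v'}=\ip{v}{v'}\ip{g}{v}+\zeta$ and expand the $m$-th
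power. The variable $\zeta$ is independent of $\ip{g}{v}$, and $\E\zeta^j=0$ for
$j\ge1$ because its law is invariant under rotations of $\mathbb C$. What remains
is $\ip{v}{v'}^m\,\E|\ip{g}{v}|^{2m}$, and $|\ip{g}{v}|^2$ is exponential with mean
one. Since $\ip{v}{v'}^m=\ip{v^{\otimes m}}{(v')^{\otimes m}}$, bilinearity extends
\eqref{eq:wick} to
\[
\E|\ip{g^{\otimes m}}{b}|^2=m!\,\norm{b}^2\qquad\text{for all }b\in V_m .
\]

Let $(b_j)$ be an orthonormal basis of $V_m$. For $v\in K$, the tensor
$v^{\otimes m}$ is a unit vector of $V_m$, so Cauchy--Schwarz gives
\[
\big(\ip{z}{v}^2/2\big)^m\le|\ip{g}{v}|^{2m}
=|\ip{g^{\otimes m}}{v^{\otimes m}}|^2\le\sum_j|\ip{g^{\otimes m}}{b_j}|^2 .
\]
The right side does not involve $v$. Hence $\E(S^2/2)^m\le m!\dim V_m$, and
\[
\E e^{S^2/8}=\sum_{m\ge0}\frac{\E(S^2/2)^m}{4^m\,m!}
\le\sum_{m\ge0}\binom{D+2m-1}{2m}2^{-2m}\le 2^D ,
\]
because the last sum consists of the even terms of the binomial series for
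$(1-\frac12)^{-D}$.
\end{proof}

\begin{remark}[deterministic target task]
The explicit bound \eqref{eq:explicit} proved below holds for every $\nu$. For a
fixed head with $\norm{w^*_{T+1}}\lesssim1$ we have $\gamma\lesssim k/T\le1$. Thus,
without Assumption~\ref{as:nu},
\[
\ER\lesssim\sigma^2\left(\frac{k^2d}{cn_1T}+\frac{k^2}{cn_1}
+\frac{k+\log\frac1\delta}{n_2}\right).
\]
This is Remark~4.2 of \citet{du}, again with the factor $\log(\kappa n_1)$ removed.
\end{remark}

\section{General Low-Dimensional Representations}
\label{sec:general}

Our transfer step does not use linearity of the representation, so it also gives
Theorem~5.1 of \citet{du}. Let $\Phi$ be arbitrary and suppose
$p_1=\dots=p_{T+1}=p$. Call $X\in\R^{n\times d}$ \emph{accurate} for $(\phi,\phi')$ if
\[
0.9\Ln{f}^2\le\tfrac1n\norm{f(X)}^2\le1.1\Ln{f}^2
\qquad\text{for all }f\in\cH(\phi,\phi').
\]
This is their condition on the empirical covariance of $(\phi,\phi')$, written in
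terms of quadratic forms. In the next two assumptions, $X$ has $n$ i.i.d.\ rows
from $p$ and $\eta\in(0,1)$.

\begin{assumption}[point-wise concentration]\label{as:point}
There is a threshold $N_{\rm point}(\Phi,p,\eta)$ such that, for $n$ at least this
large and any fixed $\phi,\phi'\in\Phi$, the matrix $X$ is accurate for
$(\phi,\phi')$ with probability at least $1-\eta$.
\end{assumption}

\begin{assumption}[uniform concentration]\label{as:unif}
There is a threshold $N_{\rm unif}(\Phi,p,\eta)$ such that, for $n$ at least this
large, $X$ is accurate for all pairs in $\Phi$ simultaneously with probability at
least $1-\eta$.
\end{assumption}

Let $\cF_\cX(\Phi)$ consist of the matrices $[h_1(X_1),\dots,h_T(X_T)]$ of Frobenius
norm one in which $h_1,\dots,h_T$ belong to a common $\cH(\phi,\phi')$ with
$\phi,\phi'\in\Phi$. Its Gaussian width is
$\cG(\cF_\cX(\Phi))=\E_Z\sup_{M\in\cF_\cX(\Phi)}\ip{Z}{M}$, where $Z$ has i.i.d.\
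$\cN(0,1)$ entries and an empty supremum is zero.

\begin{theorem}[general representations]\label{thm:general}
Let Assumptions~\ref{as:div}, \ref{as:nu}, \ref{as:point} and~\ref{as:unif} hold and
let $\delta\in(0,1)$. If $n_1\ge N_{\rm unif}(\Phi,p,\frac{\delta}{3T})$ and
$n_2\ge N_{\rm point}(\Phi,p,\frac\delta3)$, then with probability at least
$1-\delta$,
\[
\E_\nu[\ER]\lesssim\sigma^2\left(
\frac{\cG(\cF_\cX(\Phi))^2+\log\frac1\delta}{n_1T}
+\frac{k+\log\frac1\delta}{n_2}\right).
\]
\end{theorem}

Appendix~\ref{app:general} contains the proof. This theorem leaves the width
unevaluated. For the linear class, Lemma~\ref{lem:moment} (with the map $Q$ of
Claim~\ref{cl:source}) and Jensen's inequality give
$\cG(\cF_\cX(\Phi))^2\le16k(d+T)\log2$ for all inputs.

\section{Conclusion}
\label{sec:conc}

The few-shot guarantee for linear representations follows from a count of
monomials and a linear relation among the task heads. Neither depends on the
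conditioning of the inputs, which is why $\kappa$ disappears. We have not
addressed the results of \citet{du} on high-dimensional representations and
overparametrized networks, which concern different, norm-regularized estimators.
Our moment identity uses the Gaussian noise of the model, and it would be
interesting to find an equally short argument for subgaussian noise.

\appendix

\section{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}

The proof has one claim for each stage of the learner. Let
\[
A=[f_1(X_1),\dots,f_T(X_T)],\qquad Z=[z_1,\dots,z_T],
\]
and let $P$ be the orthogonal projection onto the column space of
$\hat\phi(X_{T+1})$. Two facts hold for every class $\Phi$. First, comparing the
minimizer in \eqref{eq:source} with the ground truth gives
$\norm{\sigma Z-A}_F^2\le\norm{\sigma Z}_F^2$, that is,
\begin{equation}\label{eq:basic}
\norm{A}_F^2\le2\sigma\ip{Z}{A}.
\end{equation}
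Second, $P$ has rank at most $k$ and is independent of $z_{T+1}$, so
$\E e^{\norm{Pz_{T+1}}^2/4}\le2^{k/2}$. By Markov's inequality, for any
$\eta\in(0,1)$, with probability at least $1-\eta$,
\begin{equation}\label{eq:chi}
\norm{Pz_{T+1}}^2\le4\big(k+\log\tfrac1\eta\big).
\end{equation}

\begin{claim}[source error]\label{cl:source}
For linear representations and any fixed $X_1,\dots,X_T$, with probability at least
$1-\eta$ over $Z$,
\[
\norm{A}_F^2\le45\sigma^2\big(k(d+T)+\log\tfrac1\eta\big).
\]
\end{claim}

\begin{proof}
For $U\in\R^{d\times2k}$ and $r_1,\dots,r_T\in\R^{2k}$, let
\[
Q(U,r_1,\dots,r_T)=[X_1Ur_1,\dots,X_TUr_T].
\]
Its entries are quadratic forms in $D=2k(d+T)$ variables. It takes the value $A$ at
$U=[\hat B,B^*]$ and $r_t=(\hat w_t,-w_t^*)$. Let $S$ be as in
Lemma~\ref{lem:moment}, with $Z$ as the Gaussian vector. Then \eqref{eq:basic} gives
$\norm{A}_F\le2\sigma S$. By the lemma and Markov's inequality,
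$S^2\le8(D\log2+\log\frac1\eta)$ with probability at least $1-\eta$. The claim
follows since $64\log2<45$.
\end{proof}

The second claim is deterministic and holds for every $\Phi$.

\begin{claim}[transfer]\label{cl:transfer}
Suppose that $W^*$ has rank $k$ and that, for all $f\in\cH(\hat\phi,\phi^*)$,
\begin{gather}
\norm{f(X_t)}^2\ge\tfrac12cn_1\Ln{f}^2\qquad(t\in[T]),\label{eq:S}\\
\tfrac12n_2\Ln{f}^2\le\norm{f(X_{T+1})}^2\le\tfrac32n_2\Ln{f}^2.\label{eq:T}
\end{gather}
Then, with $\gamma$ as defined in \eqref{eq:gamma},
\[
\E_\nu[\ER]\le\frac{3\gamma\norm{A}_F^2}{cn_1}+\frac{\sigma^2\norm{Pz_{T+1}}^2}{n_2}.
\]
\end{claim}

\begin{proof}
Let $a=(W^*)^\dagger w^*_{T+1}\in\R^T$. Then $W^*a=w^*_{T+1}$ and
$\norm{\E_\nu aa^\top}\le\gamma$. Put
\[
h=\sum_{t=1}^Ta_tf_t=\ip{\hat Wa}{\hat\phi}-\ip{w^*_{T+1}}{\phi^*}.
\]
The fitted vector in \eqref{eq:target} is $Py_{T+1}$, and
$(I-P)\hat\phi(X_{T+1})=0$. Therefore
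\[
f_{T+1}(X_{T+1})=Py_{T+1}-\phi^*(X_{T+1})w^*_{T+1}
=(I-P)h(X_{T+1})+\sigma Pz_{T+1}.
\]
The last two terms are orthogonal. Applying \eqref{eq:T} to $f_{T+1}$ and then to
$h$, we get
\[
\ER\le\frac{\norm{f_{T+1}(X_{T+1})}^2}{n_2}
\le\frac32\Ln{h}^2+\frac{\sigma^2\norm{Pz_{T+1}}^2}{n_2}.
\]
On the right, only $h$ depends on $w^*_{T+1}$. If $\Gamma$ is the Gram matrix of
$f_1,\dots,f_T$ in $L^2$, then \eqref{eq:S} gives
\[
\E_\nu\Ln{h}^2=\Tr\big(\Gamma\,\E_\nu aa^\top\big)
\le\gamma\sum_{t=1}^T\Ln{f_t}^2\le\frac{2\gamma\norm{A}_F^2}{cn_1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Here $\cH(\hat\phi,\phi^*)$ consists of the functions $f(x)=\ip{\theta}{x}$ with
$\theta$ in the column space $L$ of $[\hat B,B^*]$, and
$\Ln{f}^2=\theta^\top\Sigma_{T+1}\theta$. Apply Lemma~\ref{lem:cov} below to each
source task, on all of $\R^d$, with $\eta=\frac{\delta}{4T}$. Together with
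Assumption~\ref{as:dom}, this gives \eqref{eq:S}. The space $L$ has dimension at
most $2k$ and is independent of $X_{T+1}$. So the same lemma, applied conditionally
on the source data with $\eta=\frac\delta4$, gives \eqref{eq:T}. Take
$\eta=\frac\delta4$ also in \eqref{eq:chi} and Claim~\ref{cl:source}. With
probability at least $1-\delta$ all these events occur, and
Claim~\ref{cl:transfer} yields
\begin{equation}\label{eq:explicit}
\E_\nu[\ER]\le135\,\gamma\sigma^2\,\frac{kd+kT+\log\frac4\delta}{cn_1}
+4\sigma^2\,\frac{k+\log\frac4\delta}{n_2}.
\end{equation}
Finally, $\gamma\lesssim1/T$, and $cn_1\ge n_2$ implies
$\frac{kT+\log(4/\delta)}{cn_1T}\le\frac{k+\log(4/\delta)}{n_2}
\lesssim\frac{k+\log(1/\delta)}{n_2}$.
\end{proof}

\subsection{Technical Lemma}

The following estimate and its proof are standard
\citep[Section~4.6]{vershynin}. We include them for completeness.

\begin{lemma}[sample covariance]\label{lem:cov}
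Let $X$ have $n$ i.i.d.\ rows $\Sigma^{1/2}\bar x$, with $\bar x$ as in
Assumption~\ref{as:subg}, and let $L\subseteq\R^d$ be a fixed subspace of dimension
at most $r$. If $n\ge1024\rho^4(r\log9+\log\frac2\eta)$, then with probability at
least $1-\eta$,
\[
\tfrac12n\,\theta^\top\Sigma\theta\le\norm{X\theta}^2\le\tfrac32n\,\theta^\top\Sigma\theta
\qquad\text{for all }\theta\in L .
\]
\end{lemma}

\begin{proof}
By projecting $\bar x$ onto $\Sigma^{1/2}L$, and decreasing $r$ if necessary, we may
assume $\Sigma=I$ and $L=\R^r$. We must show $\norm{M}\le\frac12$ for
$M=\frac1nX^\top X-I$. For a unit vector $v$, the variable $\xi=\ip{v}{\bar x}^2$ has
mean one and tail $\Pr[\xi>s]\le2e^{-s/(2\rho^2)}$, so
$\E\xi^j\le2\,j!\,(2\rho^2)^j$. Summing the exponential series gives
\[
\E e^{\lambda\xi}\le1+\lambda+16\rho^4\lambda^2\le e^{\lambda+16\rho^4\lambda^2}
\qquad\text{for }|\lambda|\le1/(4\rho^2).
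\]
Chernoff's bound with $\lambda=\pm1/(128\rho^4)$ now shows that
$\Pr[|v^\top Mv|>\frac14]\le2e^{-n/(1024\rho^4)}\le9^{-r}\eta$. By comparing volumes,
a maximal $\frac14$-separated subset of the unit sphere has at most $9^r$ points.
With probability at least $1-\eta$, all of them satisfy $|v^\top Mv|\le\frac14$.
Every unit vector $u$ is within $\frac14$ of such a point $v$, and
$u^\top Mu=v^\top Mv+(u-v)^\top M(u+v)$. Hence $\norm{M}\le\frac14+\frac12\norm{M}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

We bound the source error as \citet{du} do and then apply Claim~\ref{cl:transfer}.
We use the Gaussian concentration inequality: if $F$ is $1$-Lipschitz and $Z$ is
standard Gaussian, then $\Pr[F(Z)>\E F(Z)+s]\le e^{-s^2/2}$ for $s>0$
\citep[Theorem~5.6]{blm}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Since $\hat\phi$ is independent of $X_{T+1}$, Assumptions~\ref{as:unif}
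and~\ref{as:point} give \eqref{eq:S} with $c=1$ and \eqref{eq:T}, except with
probability $\frac{2\delta}3$.

Condition on the source inputs. If $\cF_\cX(\Phi)$ is empty, then $A=0$. Otherwise
$F(Z)=\sup_{M\in\cF_\cX(\Phi)}\ip{Z}{M}$ is $1$-Lipschitz. Its mean
$\cG=\cG(\cF_\cX(\Phi))$ is at least $\sqrt{2/\pi}$, because the set contains a pair
$\pm M$. If $A\ne0$, then $A/\norm{A}_F\in\cF_\cX(\Phi)$. So \eqref{eq:basic} gives,
except with probability $\frac\delta6$,
\[
\norm{A}_F^2\le4\sigma^2F(Z)^2
\le4\sigma^2\Big(\cG+\sqrt{2\log\tfrac6\delta}\Big)^2
\lesssim\sigma^2\big(\cG^2+\log\tfrac1\delta\big).
\]
Insert this bound, \eqref{eq:gamma}, and \eqref{eq:chi} with $\eta=\frac\delta6$ into
Claim~\ref{cl:transfer}. The failure probabilities sum to $\delta$.
\end{proof}

\end{document}
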